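# The probability that all the Gale–Hoffman inequalities hold

Claude

*Autonomous unpublished manuscript*

Consider an $n$-node network with two-way arcs and independent random external flows, balanced by a slack node. Suppose that the random flows have a common law up to translation, and that each nonredundant Gale–Hoffman inequality fails with probability at most $q\le n^{-\log n}$. We prove that, whatever the law and the network, multiplying the capacities by an absolute constant brings the probability of infeasibility down to $O(nq)$. The exponent $\log n$ is of the best possible order. With $r$ different laws a multiplier $O(r)$ suffices, and in general it is needed.

*Key words:* Gale–Hoffman inequalities, feasible flow, chance constraints, network reliability, entropy.

Wallace and Wets [19] showed that a Gale–Hoffman inequality is nonredundant exactly when both sides of its cut are connected. Their aim was to find the probability that random supplies and demands can be routed. However, exponentially many inequalities can survive their test. Boole's bound then multiplies the probability that one inequality fails by a factor as large as $2^n$. This paper shows that, for two-way networks with independent and identically distributed fluctuations, the factor can be reduced to $O(n)$. The price is a constant factor in the capacities, and each inequality must fail with probability at most $n^{-\log n}$. No moment or tail assumption is made on the law.

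Prékopa and Boros [15] bound the probability of feasibility numerically, after removing redundant inequalities. For grids, sharp estimates of a related kind are the minimax matching theorems [10, 18]. Karger [9] shows that few cuts matter when the randomness lies in arc failures. The closest general result comes from Räcke's decompositions [16]; see also [11]. They give polynomially many cuts whose inequalities imply feasibility once the capacities are multiplied by $O(\log n)$. Our theorem replaces this multiplier by a constant. An example at the end shows that independence alone does not permit this.

Let $[\mathcal N,\mathcal A]$ be a connected network with $n\ge2$ nodes. Its arcs are *two-way*: arc $e$ can carry up to $c_e>0$ in either direction. Parallel arcs are merged. The external flow at node $i$ is $f_i$, and a slack node $0$ takes $f_0=-\sum_{i\ne0}f_i$. For $Y\subset\mathcal N$, write $f(Y)=\sum_{i\in Y}f_i$, and let $c(Y)$ be the total capacity of the arcs with exactly one end in $Y$. Call $B\subset\mathcal N\setminus\{0\}$ a *bond* if $B$ is nonempty and both $B$ and $\mathcal N\setminus B$ are connected.

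**Gale–Hoffman lemma** ([5, 7], as refined in [19]). *The flow $f$ is feasible if and only if $f(Y)\le c(Y)$ for all $Y\subset\mathcal N$. It suffices to require the nonredundant inequalities, namely $\pm f(B)\le c(B)$ for the bonds $B$.* □

The least multiplier of the capacities that makes $f$ feasible is therefore
$$\kappa(f):=\max_{\emptyset\ne Y\not\ni0}\frac{|f(Y)|}{c(Y)}=\max_{B\text{ a bond}}\frac{|f(B)|}{c(B)}.$$

**Theorem (joint feasibility).** *There is an absolute constant $K$ with the following property. Let the $f_i$, $i\neq0$, be independent, and suppose that the nonconstant ones have at most $r\ge1$ distinct laws up to translation. If each nonredundant inequality fails with probability at most $q\le n^{-\log n}$, then*
$$\operatorname{Prob}\{\kappa(f)>Kr\}\le Knq .$$

The factor $n$ is needed already for a star whose leaves have a very large flow with probability $q$. The other features of the statement are examined in the examples.

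In network design, a joint chance constraint is often relaxed to one chance constraint per cut; see [2] for the case of random capacities. Under our hypotheses, this relaxation loses at most a factor $Kr$ in capacity and $Kn$ in risk. We do not optimize $K$, and we make no algorithmic claim.

Logarithms are natural, and $L:=\log n$. The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le Cy$. By Boole's bound we may assume that $q>0$ and that $n$ exceeds any given constant.

Orient the arcs arbitrarily. For $h\in\mathbb R^{\mathcal N}$, let $\nabla_eh$ be the difference of $h$ across $e$, and put $\|h\|:=\sum_ec_e|\nabla_eh|$. Vectors called $h$ always vanish at node $0$. Splitting $h$ into level sets shows that $\|\cdot\|$ and $\kappa$ are dual norms. Hence
$$\{h:\|h\|\le1\}=\operatorname{conv}\{\pm\mathbf 1_B/c(B): B\text{ a bond}\}.\tag{1}$$

We deduce the theorem from a statement about a single bounded law.

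**Proposition (one symmetric law).** *Let $T\subset\mathcal N\setminus\{0\}$ and $p\ge L^2$. Let $\xi_i$, $i\in T$, be independent copies of a nonconstant symmetric variable bounded by $a$, and let $\xi_i=0$ at the other nodes $i\neq0$. Put $\Lambda(\theta):=\log\mathsf E e^{\theta\xi_i}$ for $i\in T$. Suppose that $\Lambda(p/a)\ge1$ and*
$$\sum_{i\in T}\Lambda(h_i)\le\|h\|\quad\text{whenever }\|h\|\le p.\tag{2}$$
*Then $\operatorname{Prob}\{\kappa(\xi)>C\}\le e^{-p}$.*

**Proof of the theorem.** Let $f'$ be an independent copy of $f$, and put $\eta=f-f'$ and $p=2\log(1/q)$. For a bond $B$ we have $\operatorname{Prob}\{|\eta(B)|>2c(B)\}\le4q$. Fix any ordering of $B$. By Lévy's maximal inequality, the probability that some partial sum of $\eta(B)$ exceeds $2c(B)$ in absolute value is at most $8q$.

Let $T$ be one of the $r$ classes. The $\eta_i$, $i\in T$, are identically distributed. Let $a\geq0$ be least with $\operatorname{Prob}\{|\eta_i|>a\}\le8q$, and let $\xi_i$ be $\eta_i$ clipped to $[-a,a]$. If $a=0$, then $\xi=0$. Otherwise $\operatorname{Prob}\{\xi_i=a\}\ge4q$, so $\Lambda(p/a)\ge1$.

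If a bond $B$ meets $T$, the maximal inequality gives $a\le2c(B)$. Starting at any point in the summation of $\xi(B)$, the partial sums move by more than $2c(B)$ with probability at most $8q+8nq\le e^{-p/4}$. When they first do so, they have moved by at most $4c(B)$. Independence therefore gives $\operatorname{Prob}\{|\xi(B)|>4jc(B)\}\le e^{-jp/4}$ for all integers $j\ge0$, and
$$\mathsf E\exp\frac{p\,\xi(B)}{32c(B)}\le\sum_{j\ge0}e^{(j+1)p/8-jp/4}\le e^p.$$
By (1), convexity and $\Lambda(0)=0$, condition (2) holds for the capacities $32c$.

Apply the proposition to each class, and add the probability that some variable is clipped. This gives $\operatorname{Prob}\{\kappa(f-f')>Cr\}\le9nq$. The same bound holds for some fixed value of $f'$. Since $9nq+2q<1$, for each bond $B$ there is an outcome with both $|f(B)|\le c(B)$ and $\kappa(f-f')\le Cr$. Thus $\kappa(f')\le Cr+1$, and $\kappa(f)\le2Cr+1$ with probability at least $1-9nq$. □

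To prove the proposition, we regard a violated cut as a random set and reveal it in stages. Each stage is charged for its entropy and for the variance that it removes. This handles the small scales, and a linear routing handles the large ones.

Decorrelation by revealing coordinates is due to Montanari [14] and to Raghavendra and Tan [17]. Chaining with information bounds appears in [1]. The main new step is the lemma on stable laws below.

**Small sets.** Assume the hypotheses of the proposition, and call the nodes of $T$ *terminals*. For $u>0$, define $\theta(u)>0$ and $G(u)$ by
$$\Lambda(\theta(u))=1/u,\qquad G(u):=u\,\theta(u).$$
The function $\theta(\cdot)$ is decreasing, and $G$ is nondecreasing because $\Lambda$ is convex. In particular, $G(xu)\le xG(u)$ for $x\ge1$. The series for $\cosh$ shows that $(e^{\Lambda(\theta)}-1)/\theta^2$ is nondecreasing for $\theta>0$. Since $x\le e^x-1\le2x$ on $[0,1]$, it follows that
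$$G(u')\le\sqrt{2u'/u}\;G(u)\quad(1\le u'\le u),\tag{3}$$
$$\Lambda(x\theta)\le2x^2\Lambda(\theta)\quad(|x|\le1,\ \Lambda(\theta)\le1).\tag{4}$$

If $h\ge0$ is positive at no more than $t$ terminals, then
$$\sum_{i\in T}h_i\le G(t/p)\,\|h\|.\tag{5}$$
By level sets it suffices to check this for $h=\mathbf 1_Y$. If $\theta(t/p)c(Y)\le p$, apply (2) to $\theta(t/p)\mathbf 1_Y$. Otherwise the right side of (5) exceeds $t$.

For a pseudometric $d$ on $\mathcal N$, let $d_e$ be the distance between the ends of $e$. Let $\rho_t(u)$ be the least radius at which the closed ball about $u$ contains node $0$ or at least $t$ terminals.

**Lemma (radii).** *If $\sum_ec_ed_e\le\ell$, then*
$$R(t):=\sum_{i\in T}\rho_t(i)\lesssim\big[G(t/p)+t^{1/6}G(\min\{1,t/p\})\big]\,\ell .$$

**Proof.** The function $\rho_t$ is 1-Lipschitz. For $k\in T$ put
$$h^k_u:=\big(\min\{\rho_t(u),\rho_t(k)\}-d(k,u)\big)_+ .$$
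Each $h^k$ is 2-Lipschitz, vanishes at $0$, and is positive at fewer than $t$ terminals. At any node, fewer than $t$ of these functions are positive. So $\sum_k\|h^k\|\le4t\ell$, and (5) gives $\sum_{k,i\in T}h^k_i\le4tG(t/p)\ell$.

Put $t'=t/64$. If $\rho_t(i)>2\rho_{t'}(i)$, then at least $t'$ terminals $k$ lie within $\rho_{t'}(i)$ of $i$. Each of them has $h^k_i\ge\rho_t(i)-2\rho_{t'}(i)$. Therefore
$$R(t)\le2R(t/64)+256\,G(t/p)\ell .$$
Since $R(t)=0$ for $t\le1$, we obtain
$$R(t)\le256\,\ell\sum_{j\ge0:\,64^j<t}2^jG(64^{-j}t/p).$$
Use (3) for the terms with $64^{-j}t/p\ge1$, and monotonicity for the others. □

**Describing a random cut.** Let $Y$ be any random subset of $\mathcal N\setminus\{0\}$ with $c(Y)\le\ell$. Write $Y_u$ for the indicator of $u\in Y$, and put
$$m_u:=\mathsf EY_u,\qquad v_u:=m_u(1-m_u),\qquad d(u,u'):=\operatorname{Prob}\{Y_u\ne Y_{u'}\}.$$
Then $\sum_ec_ed_e\le\ell$. With $J:=\lceil\log_2n\rceil$, define
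$$U(m):=m(1-m)+\sum_{j=1}^J\Big(\frac1{j^2}+\frac1J\Big)\min\{m,1-m,2^{-j}\}.$$
Every summand is concave, and $m(1-m)\le U(m)\le7m(1-m)$. The gain from revealing a terminal $k$ is
$$\Delta(k):=\sum_{i\in T}\Big(U(m_i)-\mathsf E\,U\big(\mathsf E[Y_i\mid Y_k]\big)\Big).$$
Call the law of $Y$ *$s$-stable* if $\Delta(k)\le sH(Y_k)$ for all $k\in T$, where $H$ denotes entropy. Let $\gamma$ be the power of two in $(p/(2L),\,p/L]$, and set
$$\Psi_s:=G(s/\gamma)+s^{1/4}G(\min\{1,s/\gamma\}).$$

**Lemma (stable laws).** *If $s\ge1$ and the law of $Y$ is $s$-stable, then $\sum_{i\in T}v_i\lesssim1+\Psi_s\ell$.*

**Proof.** Let $k\in T$ have $v_k>0$. A terminal $i$ with $d(i,k)\le v_k/2$ has $\operatorname{Cov}(Y_i,Y_k)\ge v_k-d(i,k)\ge v_k/2$. Through the first summand of $U$, it contributes $\operatorname{Cov}(Y_i,Y_k)^2/v_k\ge v_k/4$ to $\Delta(k)$. Since $H(Y_k)\lesssim v_k\log(1/v_k)$,
$$|\{i\in T:d(i,k)\le v_k/2\}|\le C_1s\log(1/v_k).\tag{6}$$

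The terminals with $v_k<1/n$ contribute at most $1$ to the sum. Put $\beta:=\min\{L,C_2\log^2(2s)\}$, where the absolute constant $C_2$ is chosen below. If $\log(1/v_k)\le\beta$, then (6) and $d(k,0)\ge v_k$ give $v_k\le2\rho_t(k)$ for $t=C_1s\beta+1$. By the preceding lemma, these terminals contribute $\lesssim\Psi_s\ell$.

The remaining terminals have
$$1/n\le v_k<\exp(-C_2\log^2(2s)).$$
We treat those with $m_k\le1/2$. The same argument applied to $\mathcal N\setminus Y$ treats the others. For $\varepsilon=2^{-j}$, let $S$ consist of the remaining terminals with $\varepsilon/2<m_k\le\varepsilon$, and put
$$Z:=\{u\in\mathcal N:\varepsilon/4\le m_u\le2\varepsilon\}.$$
Suppose $S\ne\emptyset$. Then $C_2\log^2(2s)-2\le j\le J$ and $0\notin Z$. Form a graph $\Gamma$ on $Z\cap T$ by joining terminals at distance at most $\varepsilon/16$. By (6), its closed neighborhoods have at most $Csj$ elements.

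Fix $k\in S$ and put $g_i:=\operatorname{Prob}\{i\in Y\mid k\in Y\}$. Suppose that $i\in Z\cap T$ has $g_i\ge\sqrt\varepsilon$, and that $j/2+1\le j'\le j-1$. The function $\min\{m,1-m,2^{-j'}\}$ never exceeds $m$, equals $m_i$ at $m_i$, and is at most $g_i/2$ at $g_i$. So revealing $Y_k$ lowers its expectation by at least $m_kg_i/2$. The weights of these indices $j'$ in $U$ add up to at least a constant times $1/j+j/J$. Since $H(Y_k)\lesssim jm_k$, stability yields
$$\sum_{i\in Z\cap T:\ g_i\ge\sqrt\varepsilon}g_i\le A:=Cs\min\{j^2,J\}.$$

Put $M:=2(A+1)$ and $D:=\lfloor\log_2M\rfloor+1$. Let $\Gamma(k)$ be the set of vertices within $D$ steps of $k$ in $\Gamma$. If $C_2$ is large enough, then
$$|\Gamma(k)|\le(Csj)^D\le\exp(C\log^2(2sj))\le\varepsilon^{-1/2}.$$
Hence $\mathsf E\big[\,|Y\cap\Gamma(k)|\;\big|\;k\in Y\big]\le A+1$. Call $k\in S$ *light* if $k\in Y$ and $|Y\cap\Gamma(k)|\le M$. By Markov's inequality, $k$ is light with probability at least $m_k/2$.

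For each outcome of $Y$, we divide the light terminals by ball growing, as in [3]. In the subgraph of $\Gamma$ induced by the light terminals still present, take the balls $P_0=\{k\},P_1,\dots$ about some vertex $k$. Since $|P_D|\le M<2^D$, there is a $t<D$ with $|P_{t+1}|\le2|P_t|$. Keep $P_t$ as a *piece*, remove $P_{t+1}$ from the subgraph, and repeat. The pieces contain at least half of the light terminals, and distinct pieces are at distance greater than $\varepsilon/16$.

For each piece $P$, put
$$h^P_u:=Y_u\,\big(1-32\,d(u,P)/\varepsilon\big)_+ .$$
These functions have disjoint supports contained in $Z$, and $h^P=1$ on $P$. If $P$ was grown from $k$, every terminal in the support of $h^P$ belongs to $Y\cap\Gamma(k)$. There are at most $M\lesssim sL$ of them, so (5) gives $|P|\lesssim G(s/\gamma)\|h^P\|$.

Consider $\sum_P|\nabla_eh^P|$. It vanishes unless $e$ has an end in $Z$. It is at most $1$ if exactly one end of $e$ is in $Y$. It is at most $64d_e/\varepsilon$ if both ends are in $Y$, which for an arc meeting $Z$ has probability at most $2\varepsilon$. Its expectation is therefore at most $129d_e$. Consequently
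$$\sum_{k\in S}m_k\le4\,\mathsf E\sum_P|P|\lesssim G(s/\gamma)\sum_{e\text{ meeting }Z}c_ed_e .$$
Each arc meets $Z$ for at most eight values of $j$. Summing over $j$ completes the proof. □

From now on $s$ runs through $1,2,4,\dots$. Let $N$ be the power of two in $[n,2n)$. We construct finite partitions $\mathcal P_s$ of the sample space, taking $\mathcal P_s$ trivial for $s>N$.

For $s\le N$, start from $\mathcal P_{2s}$. As long as the conditional law of $Y$ on some cell is not $s$-stable, split that cell according to an offending $Y_k$. This variable is nonconstant on the cell, so the process stops. The result is $\mathcal P_s$.

Let $H_s$ be the entropy of $\mathcal P_s$, and put $V_s:=\sum_{i\in T}\mathsf E\operatorname{Var}(Y_i\mid\mathcal P_s)$. Each split lowers the expected value of $\sum_{i\in T}U(m_i)$ by at least $s$ times the entropy that it adds. Thus $H_s-H_{2s}\le7V_{2s}/s$. Applying the lemma on each cell, we get
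$$H_s+\frac{V_s}s\lesssim\sum_{s'\ge s}W_{s'},\qquad W_s:=\begin{cases}(1+\Psi_s\ell)/s,&s\le N,\\ N/s,&s>N.\end{cases}\tag{7}$$

**Summing over the scales.** Let $\sigma^2$ be the variance of $\xi_i$. For $0\le\theta\le1/a$ we have $\sigma^2\theta^2/4\le\Lambda(\theta)\le\sigma^2\theta^2$. Hence
$$\frac1{\sigma\sqrt u}\le\theta(u)\le\frac2{\sigma\sqrt u}\qquad(u\ge4a^2/\sigma^2).\tag{8}$$
Let $s_*$ be the least power of two that is at least $4pa^2/\sigma^2$, and put $\theta_*:=\theta(s_*)$. We claim that, for every $\theta_0\ge\theta_*$,
$$\sum_s\frac{W_s}{\max\{\theta(s),\theta_0\}}\lesssim\ell+\frac1{\theta_0}.\tag{9}$$

The terms not involving $\ell$ sum to $O(1/\theta_0)$. It remains to bound
$$\sum_{s\le N}\frac{\Psi_s}{G(s)}\min\{1,\theta(s)/\theta_*\}$$
by a constant. By (3), $\Psi_s/G(s)\lesssim s^{-1/4}+x_s/\gamma$, where $x_s:=0$ for $s<\gamma$ and
$$x_s:=\theta(s/\gamma)/\theta(s)\in[1,\sqrt{2\gamma}]\quad\text{for }s\ge\gamma .$$
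The terms $s^{-1/4}$ have a bounded sum. So do the terms with $s>s_*$, by (8).

Since $\theta(1)\le p/a$, we have $\theta(1)/\theta_*\lesssim p^{3/2}$. Telescoping gives
$$\prod_{\gamma\le s\le s_*}x_s\le(\theta(1)/\theta_*)^{\log_2\gamma},$$
so at most $C\log^2p$ of these $x_s$ exceed $2$. There are $O(L)$ values $s\le N$. The remaining terms therefore sum to $\lesssim L/\gamma+(\log^2p)/\sqrt\gamma$. This is bounded, because $2\gamma\ge\max\{L,\sqrt p\}$. This proves (9).

**Large scales.** No novelty is claimed for the next lemma, which we prove for completeness. Its bound on $\|h^e\|$ is a form of Räcke's theorem [16]. The heat-kernel and entropy computation follows Gurel-Gurevich, Nachmias and Sachdeva [6].

**Lemma (routing).** *Let $Q$ be a positive semidefinite quadratic form with $Q(h)\le\|h\|^2$ for all $h$. There are vectors $h^e$, $e\in\mathcal A$, with $\|h^e\|+Q(h^e)\le9L$, such that*
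$$h=\sum_ec_e(\nabla_eh)\,h^e\quad\text{for all }h.\tag{10}$$

**Proof.** The families satisfying (10) form a convex set. If none meets the bounds, separation gives a probability vector $w$ with $\sum_ew_e(\|h^e\|+Q(h^e))\ge9L$ for all of them. After averaging $w$ with the uniform vector, we have $w>0$ and a lower bound $9L/2$. We construct a family for which this sum is at most $4L$.

Put $\mu_u:=\frac12\sum_{e\ni u}w_e$ and $\mathcal E(x,y):=\sum_e(c_e^2/w_e)\nabla_ex\,\nabla_ey$. Consider the reversible continuous-time Markov chain with stationary law $\mu$ and Dirichlet form $\mathcal E$. Let $\pi^u_t$ be its density with respect to $\mu$ at time $t$, when started at $u$. Put $\bar\pi^u_t:=\pi^u_t-\pi^u_t(0)$. Expansion in eigenfunctions gives
$$h=2\int_0^\infty\sum_u\mu_u\,\mathcal E(h,\pi^u_t)\,\bar\pi^u_t\,dt .$$
So (10) holds with
$$h^e:=\frac{2c_e}{w_e}\int_0^\infty\sum_u\mu_u(\nabla_e\pi_t^u)\,\bar\pi_t^u\,dt .$$

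A positive density $\pi$ satisfies $\sum_{e=\{u,u'\}}w_e(\pi(u)+\pi(u'))/2=1$. The logarithmic mean is at most the arithmetic mean, so Cauchy–Schwarz gives $\|\pi\|^2\le\mathcal E(\pi,\log\pi)$. The right side is the rate at which relative entropy decreases along the chain. Hence
$$I:=\int_0^\infty\sum_u\mu_u\|\pi_t^u\|^2dt\le\sum_u\mu_u\log(1/\mu_u)\le L.$$
The triangle inequality now gives $\sum_ew_e\|h^e\|\le2I$.

For a linear functional $y$, put $\psi:=2\int_0^\infty\sum_u\mu_u\,y(\bar\pi^u_t)\,\bar\pi^u_t\,dt$. Then $y(h^e)=(c_e/w_e)\nabla_e\psi$. By (10),
$$\sum_ew_e\,y(h^e)^2=y(\psi)=2\int_0^\infty\sum_u\mu_u\,y(\bar\pi_t^u)^2\,dt .$$
Writing $Q$ as a sum of squares of linear functionals gives $\sum_ew_eQ(h^e)\le2I$. □

Take any disjoint *clusters* in $T$, each with at least $s_*$ terminals. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ that averages over each cluster and sets all other coordinates to zero. We claim that
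$$\operatorname{Prob}\{\kappa(\Pi\xi)>C(1+x/p)\}\le e^{-x}\qquad(x>0).\tag{11}$$

Suppose that a set $Y\not\ni0$ contains $k$ terminals, and put $t:=\max\{k,s_*\}$. Then $\|\Pi\mathbf 1_Y\|_\infty\le k/t$ and $\|\Pi\mathbf 1_Y\|_2^2\le k^2/t$. By (5) and (8), $k\le2\sqrt{t/p}\;c(Y)/\sigma$. With (1), this gives for all $h$
$$\sigma^2\|\Pi h\|_2^2\le4\|h\|^2/p,\qquad a\|\Pi h\|_\infty\le\|h\|/p.\tag{12}$$

Apply the routing lemma with $Q(h)=p\sigma^2\|\Pi h\|_2^2/4$. By (10), $\kappa(\Pi\xi)\le\max_e|\langle\xi,\Pi h^e\rangle|$. There are at most $n^2$ such sums. Each has variance at most $36L/p$ and summands bounded by $9L/p$. Bernstein's inequality gives
$$\mathsf E\,\kappa(\Pi\xi)\lesssim\sqrt{L^2/p}+L^2/p\lesssim1 .$$

We now use Talagrand's inequality [12, Theorem 4]. Let $F$ be the maximum of the absolute values of finitely many sums $\sum_i\alpha_i\xi_i$, each with variance at most $v$ and summands bounded by $\delta$. Then
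$$\operatorname{Prob}\{F>2\mathsf EF+C(\sqrt{vx}+\delta x)\}\le e^{-x}.$$
By (12), this applies to $F=\kappa(\Pi\xi)$ with $v=4/p$ and $\delta=1/p$. This proves (11).

**Proof of the proposition.** Suppose that $\operatorname{Prob}\{\kappa(\xi)>K_0\}>e^{-p}$, where $K_0\ge1$. We show that $K_0\lesssim1$.

A set $Y\not\ni0$ with $|\xi(Y)|>K_0c(Y)$ contains a terminal and has $c(Y)<na$. By (2) and $\Lambda(p/a)\ge1$, it also has $c(Y)\ge a/p$. Use symmetry, and divide this range dyadically. We obtain a number $\ell$ and an event $\Omega$ of probability at least $e^{-2p}$, on which we can select a set $Y=Y(\xi)$ with
$$0\notin Y,\qquad c(Y)\le\ell,\qquad\xi(Y)>K_0\ell/2 .$$
Write $\mathsf E_\Omega$ for expectation conditional on $\Omega$. It suffices to prove that $\mathsf E_\Omega\,\xi(Y)\lesssim\ell$.

Form $d$ and the partitions $\mathcal P_s$ for this conditional law of $Y$, and put $\theta_0:=\max\{\theta_*,p/\ell\}$. In the rest of the proof, vectors are restricted to $T$.

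*Choice of the clusters.* If $\theta_0>\theta_*$, take $\Pi=0$. Otherwise we use the greedy rule of [13], with $\rho:=\rho_{s_*}$. Declare node $0$ a center. Scan the terminals in order of increasing $\rho$, and declare $i$ a center if no existing center lies within $4\rho(i)$ of it.

The balls of radius $\rho(i)$ about the centers $i\ne0$ are disjoint and miss $0$. So each contains at least $s_*$ terminals. A terminal $k$ in the ball of $i$ has $\rho(k)\ge3\rho(i)/4$. Indeed, otherwise $k$ was scanned before $i$, and the center within $4\rho(k)$ of $k$ would have excluded $i$.

Assign the terminals in each ball to its center. Assign every other terminal $k$ to a center within $4\rho(k)$. The sets assigned to the centers other than $0$ are our clusters. Every terminal $k$ is within $4\rho(k)$ of its center. Compare $\mathbf 1_Y$ with the vector of its values at the assigned centers, which lies in the range of $\Pi$. This gives
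$$\mathsf E_\Omega\|\mathbf 1_Y-\Pi\mathbf 1_Y\|_2^2\le4R(s_*)\lesssim s_*W_{s_*}.\tag{13}$$
The last step uses the lemma on radii if $s_*\le N$, and $R\le n$ otherwise.

In both cases $\Pi$ is deterministic. Integrating (11), and using $\operatorname{Prob}(\Omega)\ge e^{-2p}$, we get
$$\mathsf E_\Omega\langle\xi,\Pi\mathbf 1_Y\rangle\le\ell\,\mathsf E_\Omega\,\kappa(\Pi\xi)\lesssim\ell .$$
It remains to treat $X:=\mathbf 1_Y-\Pi\mathbf 1_Y\in[-1,1]^T$.

*The chain.* Let $z$ be a random vector that is constant on the cells of $\mathcal P_s$. On a cell $E$, Jensen's inequality gives, for $\theta>0$,
$$\theta\,\mathsf E[\langle\xi,z\rangle\mid E]\le\log\frac1{\operatorname{Prob}(E)}+\sum_i\Lambda(\theta z_i).$$
Averaging over the cells yields
$$\theta\,\mathsf E_\Omega\langle\xi,z\rangle\le2p+H_s+\mathsf E_\Omega\sum_i\Lambda(\theta z_i).\tag{14}$$

Put $\theta_j:=2^j\theta_0$. Let $s_j$ be the largest $s\in\{1,2,4,\dots\}$ with $s\Lambda(\theta_j)\le1$, or $1$ if there is none. Let $j^*$ be the first $j$ with $s_j=1$, and put $X^j:=\mathsf E_\Omega[X\mid\mathcal P_{s_j}]$.

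Apply (14) to $X^0$ with $\theta=\theta_0$. If $\theta_0=\theta_*$, then $s_0=s_*$, and the last term of (14) is $\lesssim W_{s_0}$ by (4) and (13). Otherwise $\theta_0=p/\ell$ and $X=\mathbf 1_Y$, and that term is at most $p$ by (2) and convexity.

For $j<j^*$, apply (14) to $X^{j+1}-X^j$ with $\theta=\theta_j/2$ and $s=s_{j+1}$. This vector has entries in $[-2,2]$, and its expected squared Euclidean norm is at most $V_{s_j}$. By (4), the last term of (14) is at most $V_{s_j}/s_j$.

If $s_j\le s$, then $\Lambda(2\theta_j)\ge2\Lambda(\theta_j)>1/s$, so $2\theta_j>\theta(s)$. Adding the estimates, and using (7) and (9), we obtain
$$\mathsf E_\Omega\langle\xi,X^{j^*}\rangle\lesssim\sum_{j\le j^*}\frac1{\theta_j}\Big(p+\sum_{s\ge s_j}W_s\Big)\lesssim\frac p{\theta_0}+\sum_s\frac{W_s}{\max\{\theta(s),\theta_0\}}\lesssim\ell .$$

*The remainder.* Put $\theta':=\max\{\theta_0,\theta(1/L)\}$ and $a':=3\Lambda(\theta')/\theta'$. Since $\Pi$ is a contraction in the $1$-norm, $\mathsf E_\Omega\|X-X^{j^*}\|_1\le4V_1$. Hence
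$$\mathsf E_\Omega\langle\xi,X-X^{j^*}\rangle\le4a'V_1+2\,\mathsf E_\Omega\sum_i(|\xi_i|-a')_+ .$$
We have $\mathsf E\exp(\theta'(|\xi_i|-a')_+)\le1+2e^{-2\Lambda(\theta')}\le1+2/n^2$. As in (14), Jensen's inequality bounds the last expectation in the display by $(2p+1)/\theta'\lesssim\ell$.

It remains to bound $a'V_1$. Suppose first that $\theta'=\theta(1/L)$. Then $a'=3/G(1/L)=3L/\theta'\le3\ell$. The lemma on stable laws and $\gamma\ge L/2$ give $V_1\lesssim1+G(1/L)\ell$. So $a'V_1\lesssim\ell$.

Otherwise $\theta'=\theta_0>\theta_*$, so $\theta'=p/\ell$. Then (2) gives $a'|Y\cap T|\le3\ell$, while $V_1\le\mathsf E_\Omega|Y\cap T|$. Again $a'V_1\lesssim\ell$.

Thus $\mathsf E_\Omega\,\xi(Y)\lesssim\ell$, as required. □

**Examples.** The concentration inequalities used below can be found in [4]. The first two examples use diamond graphs, familiar from [8].

Fix an integer $b\ge2$. The graph $D_0$ is one arc joining two poles. The graph $D_j$ has $b$ parallel *branches* between its poles. Each branch consists of two copies of $D_{j-1}$ in series, joined at a *middle node of level $j$*. Our network is $D_k$, which has $n\le(2b)^k$ nodes. Its first pole $o$ has no external flow, and its second pole is the slack node.

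The poles of $D_j$ are joined by $b^j$ arc-disjoint paths. So a bond containing $o$ cuts at least $b^k$ arcs. Any other bond lies in the interior of the branch of its highest middle node. If that node has level $j$, the bond cuts at least $2b^{j-1}$ arcs.

Define *canonical* cuts recursively. In $D_0$, take the first pole. In each branch of $D_j$, choose one of the two copies, cut it canonically, and include everything that precedes it. A canonical cut of $D_j$ has $b^j$ arcs.

Give the middle nodes independent centered flows whose laws depend only on the level. Let $M_j$ be the maximum, over the canonical cuts of $D_j$, of the interior flow included, minus half of the total interior flow.

Consider one branch. Let $g$ be the flow at its middle node. Let $F',F''$ be the total interior flows of its two copies, and let $M',M''$ be their maxima. The branch contributes
$$\max\{M'-(g+F'')/2,\ M''+(g+F')/2\}.$$
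With $Z_j:=g+(F'+F'')/2$, this has expectation $\mathsf EM_{j-1}+\frac12\mathsf E|M'-M''-Z_j|$. Exchanging the two copies shows that $\mathsf E|M'-M''-Z_j|\ge\mathsf E|Z_j|$. Hence
$$\mathsf EM_j\ge b\,\mathsf EM_{j-1}+\tfrac b2\,\mathsf E|Z_j|.\tag{15}$$
The expected maximum of $f(Y)$ over the canonical cuts of $D_k$ equals $\mathsf EM_k$.

*(a) The exponent $\log n$ cannot be replaced by $o(\log n)$.* Take $b=2$, standard normal flows, and capacity $\sqrt{2\log(1/q)}$ on each arc. The graph $D_j$ has $\frac23(4^j-1)$ interior nodes. So the variance of $f(B)$ is at most the square of the number of arcs cut by the bond $B$. Each nonredundant inequality therefore fails with probability at most $q$.

Here $\operatorname{Var}Z_j\ge4^{j-1}/3$, so $\mathsf E|Z_j|\ge2^j/5$. By (15), $\mathsf EM_k\ge k2^k/5$. The maximum of $f(Y)$ is a $2^k$-Lipschitz function of the flows. By Gaussian concentration,
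$$\kappa(f)\ge\frac{\log n}{20\sqrt{\log(1/q)}}$$
with probability at least $1-e^{-k^2/200}$.

*(b) The multiplier must grow linearly with $r$.* Take $k=r$, $b\ge4$, unit capacities, and flows $\pm b^{j-1}$ with equal probabilities at level $j$. The total variance inside $D_j$ is at most $2b^{2j-1}$. In a bond not containing $o$, the highest middle node uses at most half of the capacity of the cut. Apply Hoeffding's inequality to the other nodes, or to all the nodes if the bond contains $o$. It shows that each nonredundant inequality fails with probability at most $e^{-b/8}$. This is at most $n^{-\log n}$ once $b\ge Cr^3$.

On the other hand, $\mathsf E|Z_j|\ge b^{j-1}$, so $\mathsf EM_r\ge rb^r/2$. By the bounded differences inequality, $\kappa(f)\ge r/4$ with probability at least $1-e^{-r^2b/64}$. The factor $Kr$ thus has the right order for $r$ up to a constant times $\log n/\log\log n$.

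*(c) Some enlargement is needed even when $q$ is exponentially small.* Attach $k$ leaves to a node $o$ by arcs of capacity $2$. Join each of $k$ further nodes to $o$ with capacity $1.1$, and to $0$ with capacity $2.1$. Give these $2k$ nodes independent flows equal to $0$ or $2$ with equal probabilities.

The single-node bonds are never violated. Every other bond consists of $o$, the leaves and a set $S$ of the further nodes. It has capacity $1.1k+|S|$ and mean flow $k+|S|$, so it is violated with probability at most $e^{-k/400}$. Now take for $S$ the further nodes with flow $2$. This gives $\kappa(f)>6/5$ with probability tending to one as $k\to\infty$.

*(d) One-way arcs cannot be allowed.* Give $k$ nodes $i$ independent flows $\pm1$ with equal probabilities. Take directed arcs $(0,i)$ and $(i,o)$ of capacity $1$, and a directed arc $(o,0)$ of capacity $\sqrt{2k\log(1/q)}$.

Each Gale–Hoffman inequality, now written with the outgoing capacity, fails with probability at most $q$. But all the positive flows must cross $(o,0)$. With probability tending to one, feasibility therefore requires a multiplier at least of order $\sqrt{n/\log(1/q)}$.

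## References

[1] A.R. Asadi, E. Abbe and S. Verdú, "Chaining mutual information and tightening generalization bounds," *Advances in Neural Information Processing Systems* 31 (2018).

[2] A. Atamtürk and A. Bhardwaj, "Network design with probabilistic capacities," arXiv:1705.05916 (2017).

[3] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM* 32 (1985) 804–823.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).

[5] D. Gale, "A theorem on flows in networks," *Pacific Journal of Mathematics* 7 (1957) 1073–1082.

[6] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva, "A tight bound on localization of electrical flows," preprint (2026).

[7] A.J. Hoffman, "Some recent applications of the theory of linear inequalities to extremal combinatorial analysis," *Proceedings of Symposia in Applied Mathematics* 10 (1960) 113–128.

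[8] M. Imase and B.M. Waxman, "Dynamic Steiner tree problem," *SIAM Journal on Discrete Mathematics* 4 (1991) 369–384.

[9] D.R. Karger, "A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem," *SIAM Journal on Computing* 29 (1999) 492–514.

[10] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica* 9 (1989) 161–187.

[11] J. Li, S. Rao and D. Wang, "Congestion-approximators from the bottom up," arXiv:2407.04976 (2024).

[12] P. Massart, "About the constants in Talagrand's concentration inequalities for empirical processes," *Annals of Probability* 28 (2000) 863–884.

[13] R.R. Mettu and C.G. Plaxton, "The online median problem," *SIAM Journal on Computing* 32 (2003) 816–832.

[14] A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications* 19 (2008) 385–403.

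[15] A. Prékopa and E. Boros, "On the existence of a feasible flow in a stochastic transportation network," *Operations Research* 39 (1991) 119–129.

[16] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *Proceedings of the 40th ACM Symposium on Theory of Computing* (2008) 255–264.

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms* (2012) 373–387.

[18] P.W. Shor and J.E. Yukich, "Minimax grid matching and empirical measures," *Annals of Probability* 19 (1991) 1338–1348.

[19] S.W. Wallace and R.J.-B. Wets, "The facets of the polyhedral set determined by the Gale–Hoffman inequalities," *Mathematical Programming* 62 (1993) 215–222.
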